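# Strategic Credit Allocation and Implicit Congestion Prices in Airport Scheduling Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the credit-based mechanism of Jacquillat and Vaze, each airline spreads non-monetary credits over its flights, and a central decision-maker balances the credit-weighted displacements across airlines. We ask which notion of equity this mechanism delivers when credits are placed strategically. We consider flights without connections, one-period shifts, a fixed number of flights to move from each congested period, and full equity maximization over lotteries. Every airline is assumed to operate in every congested period. Under three conditions on traffic shares, we show that the mechanism acts as a market, for any number of airlines and any tie-breaking rule. The airline costs arising as limits of approximate pure Nash equilibria are exactly those of constrained competitive equilibria, in which each airline gives up the same fraction of the market value of its peak schedule. These outcomes exist and are Pareto optimal, but can be arbitrarily inequitable by the mechanism's own measure. If one of the conditions is dropped, approximate pure equilibria may fail to exist. A change in the credit budget restores existence and size-proportional entitlements, provided each airline has more flights in each congested period than its proportional share of the displacement.

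*Keywords:* airport demand management, inter-airline equity, mechanism design, Nash equilibrium, competitive equilibrium

## 1. Introduction

Congestion at a busy airport can be reduced by moving some flights out of peak periods. Choosing these flights well requires information that only the airlines hold. Prices can elicit it, but monetary schemes have proved hard to adopt, which has motivated mechanisms based on credits. This paper shows that one such mechanism, which contains neither prices nor trades, can nonetheless reproduce a market. We describe the mechanism (Section 1.1) and related work (Section 1.2) before stating our contributions (Section 1.3).

### 1.1. Credit-based Scheduling Interventions

Jacquillat and Vaze (2015) introduced the Equitable Credit-based Scheduling Mechanism (ECSM). Each airline receives one credit per flight and distributes its credits to indicate which flights are costly to move. Its disutility is its credit-weighted displacement per flight, and the mechanism minimizes these disutilities lexicographically. The aim is for each airline to bear a burden proportional to its size.

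Jacquillat and Vaze assume truthful reports. Their experiments, in which differentiated credits are assigned to flights at random, reveal no clear incentive to misreport, and they leave a strategic analysis to future work. We ask a more specific question than whether manipulation is possible: *if all airlines place their credits strategically, which rule for sharing displacement results?*

### 1.2. Manipulation and Markets in Resource Allocation

Markets in artificial currency go back at least to Hylland and Zeckhauser (1979), and Kim et al. (2026) use credit auctions to reallocate air traffic slots. In these designs, prices are explicit. Fairbrother et al. (2020) use no prices, but measure fairness against each airline's requests at peak times. A price-weighted version of their principle will emerge here from strategic play.

The closest work concerns the distortion of utilities in bargaining, and the idea that manipulating a fair rule leads to competitive outcomes comes from that literature (Crawford and Varian, 1979; Thomson, 1984). For two agents and a class of rules that includes the Kalai–Smorodinsky solution, Sobel (1981) showed that constrained equal-income competitive allocations are Nash equilibrium outcomes. Sobel (2001) obtained this inclusion for any number of agents under the relative utilitarian rule, with a converse under additional conditions. Aziz et al. (2015) studied the two-agent Adjusted Winner procedure, which also equalizes reported points. They showed that approximate equilibria exist, and that informed tie-breaking yields Pareto optimal exact equilibria.

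These results do not cover the ECSM. In those models, agents divide common goods, and equal division serves as a benchmark. Here an airline can only be displaced on its own flights, and its report is normalized over its own schedule. There is no fixed benchmark allocation, and entitlements turn out to depend on prices. We characterize the equilibria of this lexicographic rule in both directions, for any number of airlines and arbitrary tie-breaking.

### 1.3. Contributions

Within the model of Section 2, which has no connections, one-period shifts, fixed displacement counts, lotteries and pure strategies, we make four contributions:

- **Showing that credits become prices.** If no airline is forced to carry too large a part of any period's displacement, then in equilibrium all airlines allocate credits in proportion to one common vector of period prices (Proposition 1).
- **Characterizing the outcomes.** Under two further conditions on traffic shares, equilibrium costs coincide with those of market equilibria (Theorem 1). These exist and are Pareto optimal for the true valuations (Proposition 2).
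- **Identifying two failures.** The ratio between airlines' true disutilities can be arbitrarily large in equilibrium. A lightly congested period can also destroy all approximate equilibria (Proposition 3).
- **Proposing a repair.** We charge each credit at a rate computed from the schedules. If each airline has more flights in each congested period than its proportional share of the displacement, this restores existence and size-proportional entitlements (Theorem 2).

### 1.4. Outline

Section 2 formulates the game, and Section 3 characterizes its equilibria. Section 4 discusses the consequences for equity, Section 5 presents the modified mechanism, and Section 6 concludes. Five lemmas are proved in the Appendix.

## 2. Base Model of Credit Allocation

### 2.1. Formulation

As in Section 4.1 of Jacquillat and Vaze (2015), there are no connections and no flight moves by more than one period.

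**Inputs.**

- $\mathcal A$ = set of at least two airlines
- $\mathcal F_a$ = set of flights of airline $a$
- $\mathcal T$ = non-empty set of congested periods
- $\mathcal D_t$ = set of flights requested in period $t$, with $D_t=|\mathcal D_t|$
- $X_t$ = number of flights to move out of period $t\in\mathcal T$, with $0<X_t<D_t$
- $d_{at}=|\mathcal D_t\cap\mathcal F_a|$, assumed positive for all $a\in\mathcal A$ and $t\in\mathcal T$
- $v_i>0$ = true cost of moving flight $i$

A flight requested in a congested period is a *peak flight*. Other flights do not move. We write $a(i)$ and $t(i)$ for the airline and requested period of flight $i$.

Fixed counts $X_t$ arise in two settings, once superfluous moves are excluded. First, if capacity covers demand over every three consecutive periods, then $X_t$ is the excess demand in period $t$ (Jacquillat and Vaze, 2015, proof of Proposition 1). Second, if the aggregate schedule is fixed in advance, so is the net flow between adjacent periods. Then $X_t$ is the sum of the positive net flows out of period $t$.

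**Variables.** Let $x_i$ be the probability that peak flight $i$ is moved. The feasible set is
$$\mathcal X=\Big\{x:\ 0\le x_i\le 1,\ \ \sum_{i\in\mathcal D_t}x_i=X_t\ \ \forall t\in\mathcal T\Big\}.$$
Its vertices are integral, so each point represents a lottery over timetables. A subscript $a$ restricts a vector to the peak flights of airline $a$. The *cost* of airline $a$ is $v_a\cdot x_a$, and its *load* in period $t$ is $\sum_{i\in\mathcal D_t\cap\mathcal F_a}x_i$.

The projection $\mathcal X_a$ of $\mathcal X$ consists of the vectors with entries in $[0,1]$ whose loads lie between
$$L_{at}=(X_t-D_t+d_{at})^+\quad\text{and}\quad U_{at}=\min(X_t,d_{at}).$$

**Reports.** Let $w_i\ge0$ be the number of credits placed on peak flight $i$, divided by $|\mathcal F_{a(i)}|$. We write the credit budget as
$$e_a\cdot w_a\le1,\tag{1}$$
where $e$ is a publicly known positive *tariff*. The ECSM is the case where $e_i=1$ for all $i$. We use a different tariff in Section 5. Define
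$$e_{at}=\sum_{i\in\mathcal D_t\cap\mathcal F_a}e_i,\qquad E_t=\sum_a e_{at},\qquad \theta_t=X_t/E_t,$$
and let $\theta_{\min}$ and $\theta_{\max}$ be the extreme values of $\theta_t$. We require $\theta_{\max}e_i<1$ for all $i$. This is automatic in the ECSM, where $\theta_t$ is the fraction of flights moved out of period $t$.

**Objective.** The *score* of airline $a$ is its reported disutility $w_a\cdot x_a$. The mechanism minimizes the largest score over $\mathcal X$, then the second largest, and so on. A *tie-breaking rule* is any function $M$ that selects such a solution $M(w)$ for each profile $w$.

**Equilibria.** A profile is an *$\varepsilon$-equilibrium* if no airline can reduce its cost by more than $\varepsilon$ by changing its report. A pair $(w,x)$ is a *limit equilibrium* if it is the limit of pairs $(w^k,M(w^k))$, where $w^k$ is an $\varepsilon_k$-equilibrium and $\varepsilon_k\to0$. This includes every exact Nash equilibrium. By compactness, a limit equilibrium exists if and only if $\varepsilon$-equilibria exist for all $\varepsilon>0$.

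### 2.2. Conditions and Limitations

We use the following conditions, each stated for all airlines $a\ne b$ and all $t,\tau\in\mathcal T$:
$$L_{at}<\theta_{\min}e_{at},\tag{A1}$$
$$\theta_{\max}e_{at}<X_t,\tag{A2}$$
$$(X_t-L_{at})\,\frac{e_{b\tau}}{E_\tau-e_{a\tau}}\le d_{bt}.\tag{A3}$$

In the ECSM, (A1) holds whenever the competitors of each airline have at least $X_t$ flights in each period $t$. Condition (A2) says that each airline's share of period $t$ is below $\theta_t/\theta_{\max}$. Condition (A3) limits the variation of shares across periods. It always holds with two airlines, or with shares that are constant across congested periods. All three hold, for example, if every $\theta_t$ lies between 10% and 25% and every share lies between 15% and 35%.

Only credits are strategic in this model, and they do not affect the counts $X_t$. Equity is maximized without a limit on the loss of reported efficiency, which corresponds to $\rho=\infty$ in Jacquillat and Vaze (2015).

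## 3. A Theoretical Discussion on Strategic Credit Allocation

A *price vector* is a non-zero vector $p\ge0$ indexed by $\mathcal T$. We also read it as a vector on flights, with $p_i=p_{t(i)}$. Define the *burden* $r_a$ of airline $a$ and the average burden $\Phi$ by
$$r_a(p,x)=\frac{p\cdot x_a}{p\cdot e_a},\qquad \Phi(p)=\frac{\sum_tp_tX_t}{\sum_tp_tE_t}\in[\theta_{\min},\theta_{\max}].$$
For every $x\in\mathcal X$, the burdens average to $\Phi(p)$ with positive weights:
$$\sum_a(p\cdot e_a)\big(r_a(p,x)-\Phi(p)\big)=0.\tag{2}$$
The *price reports* $w^p$ are given by $w^p_i=p_i/(p\cdot e_{a(i)})$. Under these reports, scores equal burdens.

A *min-max solution* is a point of $\mathcal X$ that minimizes the largest score. Given the other reports, airline $a$ can *secure* a cost $c$ if it has a report under which every min-max solution costs it at most $c$. Finally, let
$$K_a(\varphi)=\{z\in\mathcal X:\ w_b\cdot z_b\le\varphi\ \ \forall b\ne a\}.$$

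### 3.1. Emergence of Prices

Proposition 1 shows that, in equilibrium, an airline's credits do not distinguish between its flights within a period, and that all airlines agree on the relative weights of the periods.

**Proposition 1.** *Assume (A1). If $(w,x)$ is a limit equilibrium, then there is a price vector $p$ such that $w=w^p$ and $r_a(p,x)=\Phi(p)$ for all $a$.*

**Proof.** By Lemma 1, $x$ is a min-max solution, and no airline can secure a cost below its cost at $x$. Let $\varphi$ be the largest score. The point $(\theta_{t(i)}e_i)_i$ lies in $\mathcal X$ and has scores at most $\theta_{\max}$. Hence $\varphi\le\theta_{\max}$, and $\varphi e_i<1$ for all $i$.

Call airline $a$ *reducible* at a point if its load exceeds $L_{at}$ in some period $t$. It can then hand a small amount of load to a competitor's flight in that period. By (A1), an airline whose burden is at least $\theta_{\min}$ is reducible. By (2), this applies to an airline of largest burden, for any price vector.

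*Step 1: $\varphi>0$.* Suppose $\varphi=0$, and let $a$ be reducible at $x$. Choose $\varphi'>0$ with $\varphi'\,v_a\cdot e_a<v_a\cdot x_a$. Handing over a sufficiently small load gives $z\in K_a(\varphi')$ with
$$\varphi'\,v_a\cdot e_a<v_a\cdot z_a<v_a\cdot x_a.$$
The report $\varphi'v_a/(v_a\cdot z_a)$ satisfies (1). Under it, all scores at $z$ are at most $\varphi'$, so the same holds at every min-max solution. It therefore secures $v_a\cdot z_a$, a contradiction.

*Step 2: construction of prices.* By linear programming duality, there are multipliers $\pi_a\ge0$ summing to one such that $\pi_a(w_a\cdot x_a-\varphi)=0$ and $x$ minimizes $q\cdot z$ over $\mathcal X$, where $q_i=\pi_{a(i)}w_i$. Set
$$p_t=\max\{q_i:\ i\in\mathcal D_t,\ x_i>0\}.$$
Then $q_i\le p_i$ if $x_i>0$. Also $q_i\ge p_i$ if $x_i<1$, since otherwise an exchange within the period would reduce $q\cdot x$. Thus
$$(q_i-p_i)(z_i-x_i)\ge0\qquad\forall z_i\in[0,1].\tag{3}$$
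Moreover $p\ne0$, because $0<\varphi=q\cdot x\le\sum_tp_tX_t$.

For any $a$ and any $z\in K_a(\varphi)$, (3) gives
$$\sum_{b\ne a}p\cdot(z_b-x_b)\le\sum_{b\ne a}\pi_b(w_b\cdot z_b-\varphi)\le0.$$
Since $\sum_bp\cdot z_b$ is constant on $\mathcal X$, it follows that
$$x\text{ minimizes }p\cdot z_a\text{ over }K_a(\varphi).\tag{4}$$
We also have the identity
$$p\cdot x_a-\varphi\,p\cdot e_a=\sum_{i:\,a(i)=a}(q_i-p_i)(\varphi e_i-x_i)+\pi_a\varphi\,(1-e_a\cdot w_a).\tag{5}$$
Every term on the right is non-negative, by (3) and (1). So every burden is at least $\varphi$.

*Step 3: no burden exceeds $\varphi$.* Let $a$ have the largest burden, and suppose $r_a(p,x)>\varphi$. Among the minimizers in (4), choose $z$ of least cost to $a$. Then $v_a\cdot z_a\le v_a\cdot x_a$ and $r_a(p,z)=r_a(p,x)$.

Let $g=p+\eta v_a$, a positive vector on the peak flights of $a$. Since $K_a(\varphi)$ is a polytope, for small $\eta>0$ the point $z$ minimizes $g$ over $K_a(\varphi)$, and $g\cdot z_a>\varphi\,g\cdot e_a$.

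Let $m(\varphi')$ be the minimum of $g$ over $K_a(\varphi')$. Airline $a$ is reducible at $z$, so $m(\varphi')<m(\varphi)$ for all $\varphi'>\varphi$. By compactness, $m(\varphi')\to m(\varphi)$ as $\varphi'\downarrow\varphi$. We can thus fix $\varphi'>\varphi$ with $m(\varphi')>\varphi'g\cdot e_a$.

By Lemma 3, this minimum is attained at a point $z'$ with $z'_a\le z_a$. Necessarily $z'_a\ne z_a$. By Lemma 2, airline $a$ secures $v_a\cdot z'_a<v_a\cdot x_a$, a contradiction.

*Step 4: the reports.* All burdens equal $\varphi$, so $\varphi=\Phi(p)$ and every term on the right of (5) vanishes. If $x_i\in\{0,1\}$, then $\varphi e_i\ne x_i$, so $q_i=p_i$. If $0<x_i<1$, then $q_i=p_i$ by (3). Hence $\pi_aw_a=p$ on the peak flights of $a$. Since $a$ operates in every congested period, $\pi_a>0$. The last term of (5) then gives $e_a\cdot w_a=1$, so $w_a=w^p_a$. ∎

### 3.2. Equivalence with Market Equilibria

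A price vector $p$ and a point $x\in\mathcal X$ form a *market equilibrium* if, for each airline $a$, the vector $x_a$ solves
$$\min\ v_a\cdot z_a\quad\text{s.t.}\quad z_a\in\mathcal X_a,\quad r_a(p,z)\ge\Phi(p).\tag{6}$$
By (2), all burdens then equal $\Phi(p)$.

In the ECSM, the last constraint of (6) reads
$$\sum_{i:\,a(i)=a}p_i(1-z_i)\le\big(1-\Phi(p)\big)\sum_tp_td_{at}.$$
Keeping a flight in period $t$ thus costs $p_t$, and each airline can afford the same fraction of the value of its requested peak schedule. The restriction to $\mathcal X_a$ prevents an airline from demanding loads that no timetable could provide. This makes (6) a constrained competitive equilibrium in the sense of Hurwicz et al. (1995).

**Proposition 2.** *A market equilibrium exists. Under (A1), every market equilibrium is Pareto optimal in $\mathcal X$ for the true costs.*

**Proof.** For $p$ in the unit simplex, consider (6) with $\mathcal X_a$ replaced by the unit cube. The all-ones vector satisfies the burden constraint strictly, because $\Phi(p)e_i<1$. The solution set is therefore non-empty, compact, convex and upper hemicontinuous in $p$. Since $v>0$, every solution has burden exactly $\Phi(p)$ and vanishes on flights of price zero.

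The shortfalls $\zeta_t=X_t-\sum_{i\in\mathcal D_t}z_i$ formed from these solutions thus satisfy $\sum_tp_t\zeta_t=0$. The Gale–Nikaido–Debreu lemma (Debreu, 1959) states that a bounded correspondence on the simplex with these properties contains a vector $\zeta\le0$ at some $p$. At that $p$, every price is positive, since $p_t=0$ would give $\zeta_t=X_t>0$. Hence $\zeta=0$. The solutions form a point of $\mathcal X$ and solve (6).

Now let $(p,x)$ be any market equilibrium, and let $z\in\mathcal X$. By (6) and Lemma 4,
$$v_a\cdot z_a\le v_a\cdot x_a\ \Longrightarrow\ r_a(p,z)\le\Phi(p),\tag{7}$$
and a strict inequality on the left gives one on the right. A Pareto improvement would contradict (2). ∎

We can now state the main result.

**Theorem 1.** *Assume (A1), (A2) and (A3).*

1. *For every tie-breaking rule, each limit equilibrium has the form $(w^p,x)$, where $(p,x)$ is a market equilibrium.*
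2. *If $(p,x)$ is a market equilibrium, then $x$ is lexicographically optimal at $w^p$, and $w^p$ is an exact Nash equilibrium under any rule with $M(w^p)=x$.*
3. *For every tie-breaking rule and every market equilibrium $(p,x)$, some limit equilibrium gives each airline the same cost as $x$.*

*In particular, limit equilibria exist and are Pareto optimal, and their set of cost vectors does not depend on tie-breaking.*

**Proof.** We write $\Phi$ for $\Phi(p)$.

*Part 1.* By Proposition 1, $w=w^p$ and all burdens equal $\Phi$. Suppose that some $z_a$ feasible for (6) is cheaper than $x_a$. By Lemma 4, we may assume that its burden is $\Phi$.

Condition (A2) and the bound $\theta_{\max}e_i<1$ give $U_{at}>\theta_{\max}e_{at}$. A vector with loads $U_{at}$ therefore has burden above $\Phi$. Move $z_a$ slightly toward such a vector. It remains cheaper than $x_a$, and its burden is now slightly above $\Phi$.

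By Lemma 5, $z_a$ extends to a point $z\in\mathcal X$ at which all competitors have a common burden $\varphi$. By (2), $\varphi$ is slightly below $\Phi$, and hence positive. Every competitor's constraint in $K_a(\varphi)$ is tight at $z$, so $z$ minimizes $p\cdot z_a$ over $K_a(\varphi)$. Lemma 2, with $g=p$, shows that $a$ secures $v_a\cdot z_a$. This contradicts Lemma 1.

*Part 2.* By (2), any point whose scores under $w^p$ are not all $\Phi$ has a score above $\Phi$. So $x$ is lexicographically optimal.

By (A1) and (A2), $\Phi e_a\in\mathcal X_a$. By Lemma 5 and (2), it extends to a point $z^a\in\mathcal X$ at which all burdens equal $\Phi$. Whatever $a$ reports, (1) bounds its score at $z^a$ by $\Phi$. After a deviation by $a$, every min-max solution therefore gives each competitor a burden at most $\Phi$, and so gives $a$ a burden at least $\Phi$. By (6),
$$\text{every min-max solution at }(w'_a,w^p_{-a})\text{ costs }a\text{ at least }v_a\cdot x_a.\tag{8}$$

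*Part 3.* For $\eta>0$, set
$$h_a=p+\eta v_a,\qquad\varphi_\eta=\min_a\frac{h_a\cdot x_a}{h_a\cdot e_a},\qquad w^\eta_a=\frac{\varphi_\eta\,h_a}{h_a\cdot x_a}.$$
These reports satisfy (1) and converge to $w^p$ as $\eta\to0$. All scores at $x$ equal $\varphi_\eta$, so the outcome $x^\eta=M(w^\eta)$ satisfies
$$h_a\cdot x^\eta_a\le h_a\cdot x_a\qquad\forall a.\tag{9}$$
When we sum over $a$, the price terms cancel, leaving $v\cdot x^\eta\le v\cdot x$.

Let $x^*$ be a limit point of $x^\eta$. By (9), all its burdens are at most $\Phi$, so by (2) they equal $\Phi$. By (6), no airline has a lower cost at $x^*$ than at $x$. Since $v\cdot x^*\le v\cdot x$, all costs coincide. The costs at $x^\eta$ thus converge to those at $x$.

Suppose that some airline could gain a fixed positive amount along a sequence $\eta\to0$. Take a subsequence along which its deviations and their outcomes converge. By (10) in the Appendix, the limit contradicts (8). Hence $w^\eta$ is an $\varepsilon_\eta$-equilibrium with $\varepsilon_\eta\to0$, and $(w^p,x^*)$ is a limit equilibrium. ∎

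In summary, the reports constructed in Part 3 consist of a common price and a vanishing multiple of the true valuations. The small term is enough to direct the mechanism to the right flights.

## 4. Consequences for Inter-airline Equity

This section concerns the ECSM, so $e_i=1$ throughout.

### 4.1. Instances of Unequal Disutilities

A truthful airline spreads its whole budget in proportion to its valuations. Under (A1), Proposition 1 shows that truthful reporting can be a Nash equilibrium only if there are no off-peak flights and all airlines' valuations are proportional to one price vector.

Consider a single congested period $t$. Conditions (A1)–(A3) then follow from $0<X_t<D_t$ and $0<d_{at}<D_t$. By Theorem 1, airline $a$ has load $X_td_{at}/D_t$ in every limit equilibrium, whatever the valuations. Displacement is proportional to peak requests, as in the criterion of Fairbrother et al. (2020), and off-peak flights earn an airline nothing.

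For example, let two airlines have 10 peak flights each, with $X_t=6$ and unit valuations. Airline 1 also has 40 off-peak flights, and airline 2 has none. Truthful reports give loads $(5,1)$ and a per-flight disutility of $1/10$ for both. By moving all its credits evenly onto its peak flights, airline 1 obtains the equilibrium loads $(3,3)$. The true disutilities become $3/50$ and $3/10$. Their ratio is $|\mathcal F_1|/|\mathcal F_2|$, which grows without bound as airline 1 adds off-peak flights.

### 4.2. An Instance without Equilibrium

When (A2) fails, an airline may prefer to absorb all the displacement of a lightly congested period and spend its credits elsewhere. Proposition 3 shows that this can destroy equilibrium, even between identical airlines.

**Proposition 3.** *There is an instance of the ECSM satisfying (A1) and (A3) that has no limit equilibrium under any tie-breaking rule.*

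**Proof.** Take two airlines with unit valuations. Each has 2 flights in period 1 and 8 flights in period 2, with $X_1=2$ and $X_2=1$. All $L_{at}$ vanish, so (A1) holds. Condition (A3) holds because there are two airlines.

By Proposition 1, a limit equilibrium has reports $w^p$. The costs sum to 3, so some airline $a$ has cost at least $3/2$. We show that it can secure less, contradicting Lemma 1.

Suppose $p_1\ne p_2$. Start from loads $(1,1/2)$ for both airlines. Shift $1/4$ of the load of $a$ to the higher-priced period, then reduce its load slightly, with the competitor taking the remainder. The cost of $a$ is below $3/2$, and its burden exceeds the competitor's burden $\varphi>0$. This point minimizes $p\cdot z_a$ over $K_a(\varphi)$, so Lemma 2 applies with $g=p$.

Suppose $p_1=p_2$. The competitor reports $1/10$ on each flight. Let $a$ report $1/2$ on each of its period-1 flights. Loads $(0,1)$ for $a$ and $(2,0)$ for the competitor give scores $0$ and $1/5$. Every min-max solution therefore gives $a$ a period-1 load of at most $2/5$, and a cost of at most $7/5$. ∎

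## 5. A Modified Mechanism

Both failures can be addressed through the credit budget alone. Let $\alpha_a=|\mathcal F_a|/\sum_b|\mathcal F_b|$ be the share of airline $a$ in all flights, peak and off-peak.

**Mechanism 1: Pro Rata Credit Mechanism**

- The decision-maker announces the tariff $e_i=\alpha_aX_t/d_{at}$ for $i\in\mathcal D_t\cap\mathcal F_a$.
- Each airline allocates credits subject to (1).
- The decision-maker minimizes the scores lexicographically, as before.

When $\alpha_aX_t<d_{at}$ for all $a$ and $t$, the tariff $e$ is itself a point of $\mathcal X$. It is the *pro rata lottery*, which gives each airline its size-proportional share of the displacement in every period.

**Theorem 2.** *Assume $\alpha_aX_t<d_{at}$ for all $a$ and $t$. Mechanism 1 has the following properties.*

1. *An airline that spends its budget in proportion to its true valuations does at least as well as under the pro rata lottery, whatever the others report.*
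2. *Parts 2 and 3 of Theorem 1 hold, so limit equilibria exist under every tie-breaking rule. At the exact equilibria of Part 2, no coalition can change its reports so as to help one member and harm none.*
3. *Every limit equilibrium has reports $w^p$ and satisfies $p\cdot x_a=\alpha_a\sum_tp_tX_t$ for all $a$. Under (A3), it is a market equilibrium and is Pareto optimal.*
4. *If each airline values all its peak flights equally, every limit equilibrium gives airline $a$ the total load $\alpha_a\sum_tX_t$.*

**Proof.** Here $E_t=X_t$, so $\theta_t=1$ and $\Phi(p)=1$. The assumption gives $e_i<1$, and (A2) holds because $\alpha_a<1$. Summing the assumption over the competitors of $a$ gives $(1-\alpha_a)X_t<D_t-d_{at}$, which implies (A1). By (1), all scores at $e$ are at most one under any reports. The same therefore holds at every min-max solution.

Part 1 follows by applying this bound to the report $v_a/(v_a\cdot e_a)$.

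For Part 2, the proofs of Parts 2 and 3 of Theorem 1 use (A3) only to construct $z^a$, and we can now take $z^a=e$. Existence follows from Proposition 2. After a coalition deviates from $w^p$, every outsider has burden at most one. If one member gained and none lost, (7) would contradict (2).

Part 3 follows from Proposition 1, Theorem 1 and Proposition 2, since $p\cdot e_a=\alpha_a\sum_tp_tX_t$.

For Part 4, Part 1 and Lemma 1 bound the total load of each airline by $\alpha_a\sum_tX_t$. These bounds sum to the total displacement, so all are tight. ∎

Both instances of Section 4 satisfy the assumption of Theorem 2. Mechanism 1 restores the loads $(5,1)$ in the first, and has equilibria in the second.

## 6. Conclusion

Under the stated conditions, strategic credit allocation turns an equity rule into a market. The outcome remains Pareto optimal for the true valuations, but the distribution of displacement is governed by the form of the credit budget. With one credit per flight, airlines bear displacement in proportion to the market value of their peak schedules. With the pro rata tariff, they bear its value in proportion to their size.

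Our results do not cover network connections, longer displacements, deterministic timetables, mixed strategies, or strategic schedule requests. We also do not know whether (A3) can be removed from the efficiency conclusion.

## Appendix

The largest score is jointly continuous in $(w,x)$, and $\mathcal X$ is compact. Hence
$$\text{limits of min-max solutions at }w^k\to w\text{ are min-max solutions at }w.\tag{10}$$

**Lemma 1.** *If $(w,x)$ is a limit equilibrium, then $x$ is a min-max solution at $w$, and no airline $a$ can secure a cost below $v_a\cdot x_a$.*

**Proof.** The first claim is (10). Suppose that $w'_a$ secures $c<v_a\cdot x_a$. By (10), every limit point of $M(w'_a,w^k_{-a})$ costs $a$ at most $c$. For large $k$, the gain from this deviation is thus bounded away from zero, contradicting $\varepsilon_k\to0$. ∎

Lemma 2 shows that an airline with credits to spare can use them to control tie-breaking.

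**Lemma 2.** *Let $\varphi>0$ and $g\ge0$. If $z$ minimizes $g\cdot z_a$ over $K_a(\varphi)$ and $g\cdot z_a>\varphi\,g\cdot e_a$, then $a$ can secure $v_a\cdot z_a$.*

**Proof.** Let $h=g+\eta v_a$, with $\eta>0$ small enough that $h\cdot z_a>\varphi\,h\cdot e_a$. The report $\varphi h/(h\cdot z_a)$ satisfies (1), and all scores at $z$ are then at most $\varphi$. Every min-max solution $y$ therefore lies in $K_a(\varphi)$ and satisfies $h\cdot y_a\le h\cdot z_a$. Since $g\cdot y_a\ge g\cdot z_a$, we obtain $v_a\cdot y_a\le v_a\cdot z_a$. ∎

Lemma 3 is the step that handles more than two airlines. When competitors may carry more, they can rearrange load among themselves, but this need not push any load back onto airline $a$. The proof adapts the idea of flow decomposition in networks with gains (Ahuja et al., 1993).

**Lemma 3.** *If $z$ minimizes $g\cdot z_a$ over $K_a(\varphi)$ and $\varphi'>\varphi$, then some minimizer $z'$ over $K_a(\varphi')$ satisfies $z'_a\le z_a$ in every coordinate.*

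**Proof.** Let $y$ be a minimizer over $K_a(\varphi')$, and write $f=y-z=f^+-f^-$. For $t\in\mathcal T$ and $b\ne a$, set
$$m_t=\sum_{i\in\mathcal D_t}f_i^+=\sum_{i\in\mathcal D_t}f_i^-,\qquad I_b=w_b\cdot f_b^+,\qquad O_b=w_b\cdot f_b^-.$$
Fix $\gamma_a=1$, and consider the equations
$$s_t=\frac{\sum_{i\in\mathcal D_t}\gamma_{a(i)}f_i^+}{m_t},\qquad \gamma_b=\frac{\sum_{i:\,a(i)=b}s_{t(i)}w_if_i^-}{\max(I_b,O_b)}\quad(b\ne a),$$
where $0/0=0$. The right-hand sides map the unit cube continuously into itself. By Brouwer's theorem, there is a solution with all entries in $[0,1]$. Define
$$k_i=\gamma_{a(i)}f_i^+-s_{t(i)}f_i^-,\qquad z'=y-k.$$

The entries of $k$ sum to zero in each period, and each $k_i$ lies between $0$ and $f_i$. So $z+k$ and $z'$ both lie in $\mathcal X$. Since $\gamma_a=1$, we have $z'_a\le z_a$.

For $b\ne a$,
$$w_b\cdot k_b=\gamma_b\big(I_b-\max(I_b,O_b)\big)\le0.$$
Thus $z+k\in K_a(\varphi)$. The optimality of $z$ gives $g\cdot k_a\ge0$, so $g\cdot z'_a\le g\cdot y_a$.

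It remains to check that $z'\in K_a(\varphi')$. If $I_b\ge O_b$, then $w_b\cdot z'_b=w_b\cdot y_b\le\varphi'$. Otherwise,
$$w_b\cdot z'_b=w_b\cdot z_b+(1-\gamma_b)(I_b-O_b)\le\varphi.\qquad∎$$

The last two lemmas show that an excess burden can be shed, and that competitors can share any remainder evenly.

**Lemma 4.** *Assume (A1). If $z_a\in\mathcal X_a$ has burden above $\Phi(p)$, then some strictly cheaper vector in $\mathcal X_a$ has burden exactly $\Phi(p)$.*

**Proof.** Decrease the coordinates of $z_a$ continuously until every load equals $L_{at}$. By (A1), the final burden is below $\theta_{\min}\le\Phi(p)$. The burden equals $\Phi(p)$ at some intermediate point, where the cost is strictly lower because $v>0$. ∎

**Lemma 5.** *Assume (A3). For any price vector $p$, every $z_a\in\mathcal X_a$ extends to a point of $\mathcal X$ at which all competitors of $a$ have the same burden.*

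**Proof.** Let $Z_t\in[0,X_t-L_{at}]$ be the load left for the competitors in period $t$. For $b\ne a$, set
$$\beta_b=\frac{p\cdot e_b}{\sum_{c\ne a}p\cdot e_c}\le\max_\tau\frac{e_{b\tau}}{E_\tau-e_{a\tau}}.$$
These numbers sum to one, and $\beta_bZ_t\le d_{bt}$ by (A3). We may therefore give airline $b$ the load $\beta_bZ_t$ in each period. Its burden is $\sum_tp_tZ_t/\sum_{c\ne a}p\cdot e_c$, which does not depend on $b$. ∎
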